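# Shuffled Gaussian Shares: A Sharp Threshold for Simulating the Central Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the shuffle Gaussian mechanism of Liew and Takahashi improves when each of $n$ users splits her report into $k$ exchangeable Gaussian shares. Let the records lie in the unit ball of $\mathbb R^d$, let $\sigma\le1$ be the noise scale of a report, and let $\tau$ be the scale of the shares. For fixed $d$ and $k\ge2$, we prove that the shuffled shares leak, beyond the noisy sum and in total variation,
$$
n^{o(1)}\cdot\min\Big\{1,\ \frac{\sqrt n}{\tau^2}+\sqrt{\frac{(\tau/\sigma)^d}{n^{k-2}}}\Big\}.
$$
This is both an upper and a lower bound. At central accuracy, $\sigma^2=\Theta(1/n)$, the leakage can therefore be made to vanish if and only if $k>2+3d/4$. For scalars, three messages per user attain the privacy curve of the central Gaussian mechanism as $n\to\infty$, and no additive Gaussian splitting into two messages does. Rényi accounting cannot certify this gain: in the same regime, the mechanism's Rényi divergence is $\Omega(n)$ at every fixed order above one.

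## 1 Introduction

In the shuffle model of differential privacy (DP), randomized messages are anonymized before a server reads them. Liew and Takahashi [12] proposed Gaussian noise as the randomizer, since it is simple and mirrors DP-SGD. Each user sends $x_i+\mathcal N(0,\sigma^2I_d)$, so the sum of the reports carries noise of variance $n\sigma^2$ per coordinate.

Their formula for Rényi differential privacy (RDP) is computed on one pair of databases, and is thus a lower bound on the privacy loss [11]. At order two it equals $\log(1+(e^{1/\sigma^2}-1)/n)$. A constant RDP budget therefore forces $n\sigma^2=\Omega(n/\log n)$, whereas a trusted curator needs only constant variance. No sharper analysis can close this gap.

We show that a small change to the mechanism closes it for approximate DP. Each user writes her report as a sum of $k$ Gaussian vectors and submits them separately. The server adds up everything and obtains the same estimate as before. There is no modulus or discretization. For fixed $k,d$ and large $n$, we prove the following.

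1. **The leakage beyond the noisy sum has the order given in the abstract** (Theorem 1). Narrow shares reveal the empirical variance of the data. Wide shares reveal an excess of $k$-tuples with a given sum. At central accuracy, both effects can be avoided exactly when $k\ge\lfloor3d/4\rfloor+3$.
2. **For scalars, three Gaussian messages are necessary and sufficient.** Three give the central privacy curve up to an additive $n^{-1/10+o(1)}$ in $\delta$, and six make this term $o(1/n)$. Two additive Gaussian messages, with any covariance, need variance at least $\min\{n,1/\delta\}$ up to logarithms at constant $\epsilon$ (Theorem 2).
3. **RDP misses the improvement** (Theorem 3).

The main technical step bounds all moments of the Ihara zeta function of a random regular bipartite graph near its pole, once the factors due to connected components are removed.

**Related work.** Splitting and shuffling over a finite group is due to Ishai et al. [10]. Balle et al. [3] and Ghazi et al. [7] showed that constantly many shares suffice. The bound of [3] is about $2+\log_n|\mathbb G|$ shares for a group $\mathbb G$, plus a term for the security level. Their real summation protocol uses $|\mathbb G|\approx n^{3/2}$ and at least four messages. With that many values per coordinate, the formula gives about $2+3d/2$ shares in dimension $d$. Gaussian shares halve this slope.

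We borrow from [3] the reduction of a second moment to a random graph, and the role of its number of components. Over a finite group that number is all that matters. Over the reals the shares are correlated, and the whole spectrum enters. Searching for shares that sum to zero is also the idea behind a lower bound in [7]. Han and Niles-Weed [8] bound related second moments for one message per user.

Talwar [15] distributes Gaussian shares among several servers, at least one of them honest. Takagi and Liew analyze single-message shuffling beyond pure local DP [13], and match the central Gaussian error in a high-privacy regime [14]. Ghazi et al. [6] approach central accuracy with $1+o(1)$ discrete messages in expectation. Their guarantee is DP, rather than simulation from the sum. Asi et al. [2] study message complexity when the dimension grows.

**Paper organization.** Section 2 fixes notation. Section 3 proves the main theorem, using a random graph lemma proved in the appendix. Section 4 treats two messages and RDP, and Section 5 tabulates the rates.

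## 2 Preliminaries

**Problem formulation.** A database is $D=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$ and $\|x_i\|_2\le1$. Adjacent databases differ in one record. All users follow the protocol.

**Definition 1 (Shuffled Gaussian shares).** Let $\sigma,\tau>0$. User $i$ draws independent $g_i,h_{i1},\dots,h_{ik}\sim\mathcal N(0,I_d)$ and sends
$$
y_{ij}=\frac{x_i+\sigma g_i}{k}+\tau\Big(h_{ij}-\frac1k\sum_{l=1}^k h_{il}\Big),\qquad j\in[k].
$$
The output $\mathcal M(D)$ lists all $N=nk$ messages in uniformly random order.

This family contains every nondegenerate additive Gaussian splitting with exchangeable messages and i.i.d. noise coordinates. The messages of user $i$ sum to $S_i=x_i+\sigma g_i$. Hence the total is distributed as the central Gaussian mechanism
$$\mathcal C(D)=\sum_ix_i+\mathcal N(0,n\sigma^2I_d).$$

**Definition 2 (Leakage).** $\mathrm{Leak}$ is the supremum of $\mathrm{TV}(\mathcal M(D),\mathcal M(D'))$ over all pairs of databases with equal sums, adjacent or not.

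**Definition 3 (DP and RDP).** The privacy curve $\delta_{\mathcal M}(\epsilon)$ is the supremum of $\Pr[\mathcal M(D)\in E]-e^\epsilon\Pr[\mathcal M(D')\in E]$ over events $E$ and adjacent $D,D'$. The mechanism is $(\epsilon,\delta)$-DP if $\delta_{\mathcal M}(\epsilon)\le\delta$. For $\lambda>1$, the RDP $\epsilon(\lambda)$ is the supremum of $\frac1{\lambda-1}\log\int P^\lambda Q^{1-\lambda}$ over output densities $P,Q$ of adjacent databases.

Positive constants $c,C$ may change from line to line. They depend only on $k$, $d$ and other parameters declared fixed. We use three known tools.

**Lemma 1 (Concentration for permutations [1, 5]).** Let $f$ be a function of two independent uniform permutations of $[n]$. Suppose that $\frac1n\sum(\Delta f)^2\le V\le1$ at every point, where the sum runs over the changes caused by one transposition in either permutation. Then
$$e^{\mathbb Ef}\le\mathbb Ee^f\le e^{\mathbb Ef+V}.$$

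*Proof.* The spectral gap of random transpositions [5] gives $\operatorname{Var}F\le\frac1{2n}\mathbb E\sum(\Delta F)^2$, and this inequality tensorizes. Taking $F=e^{tf/2}$ gives $\mathbb Ee^{tf}\le(1-t^2V/4)^{-1}(\mathbb Ee^{tf/2})^2$. Iterate over $t=1,\frac12,\frac14,\dots$, as in [1]. The lower bound is Jensen's inequality. ∎

**Lemma 2 (Cheeger's inequality; see [9]).** Suppose a multigraph has degrees at most $k$, and every set $U$ of at most half its vertices has at least $\phi|U|$ boundary edges. Then its second smallest Laplacian eigenvalue is at least $\phi^2/2k$.

Now let $G$ be a $k$-regular bipartite multigraph with $n$ vertices per side and adjacency matrix $A$. Define matrices on its $2N$ half-edges as follows. The matrix $J$ swaps the two halves of each edge, and $\Gamma$ is the vertex by half-edge incidence matrix. Then $W=\Gamma^\top\Gamma-I$ links distinct half-edges at the same vertex. Put $T_u=uJW$. The trace of $(JW)^\ell$ counts closed non-backtracking walks of length $\ell$.

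**Lemma 3 (Ihara–Bass [4]).** Let $|u|<1$, $H=(1+(k-1)u^2)I-uA$ and $K=(J+uI)^{-1}$. Then
$$
\det(I-T_u)=(1-u^2)^{N-2n}\det H.
$$
If $H$ is invertible, then $(J-uW)^{-1}=K+u(1-u^2)K\Gamma^\top H^{-1}\Gamma K$.

*Proof.* We have $J-uW=K^{-1}-u\Gamma^\top\Gamma$ and $I-u\Gamma K\Gamma^\top=H/(1-u^2)$. Apply the determinant lemma and Woodbury's identity. ∎

## 3 The leakage of shuffled Gaussian shares

Put
$$q=(\tau/\sigma)^d,\qquad \Lambda_1=\frac{\sqrt n}{\tau^2},\qquad\Lambda_2=\sqrt{\frac q{n^{k-2}}},\qquad\Lambda=\min\{1,\Lambda_1+\Lambda_2\}.$$

**Theorem 1 (Leakage).** Fix $d\ge1$, $k\ge2$ and $\gamma>0$. For all sufficiently large $n$, all $0<\sigma\le1$ and all $\tau>0$,
$$
c\,\Lambda^{1+\gamma}\le\mathrm{Leak}\le n^\gamma\Lambda .
$$

Since $\Lambda\ge n^{1-k/2}$, this determines the leakage up to a factor $n^{o(1)}$.

### 3.1 Proof of the upper bound

We may assume $\Lambda\le n^{-\gamma}$. Then $k\ge3$, $\tau\ge n^{1/4}$ and $1\le q\le n^{k-2-2\gamma}$.

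Translating every record translates every message. By the triangle inequality, it therefore suffices to bound $\mathrm{TV}=\mathrm{TV}(\mathcal M(x),\mathcal M(0))$ when $\sum_i x_i=0$ and $\|x_i\|\le2$.

Rescale the messages so that each coordinate has variance one. Two messages of one user then have correlation $-u$, where
$$\theta:=(k-1)u\in[\tfrac12,1),\qquad 1-\theta=\Theta(\sigma^2/\tau^2).$$
Each message of user $i$ has a mean $m_i$ proportional to $x_i$, with $\|m_i\|\le C/\tau$.

**Step 1: reduction to a random graph.** Let $P_x$ be the density of the unshuffled messages, and let $\nu$ be the standard Gaussian density on $\mathbb R^{Nd}$. Match the $N$ message slots of one copy of the users uniformly at random with those of a second copy. This gives a random $k$-regular bipartite multigraph $G$. Place a variable on each edge and set
$$Z_G(x,x')=\int \frac{P_xP_{x'}}{\nu},$$
where $P_x$ reads the variables from the left and $P_{x'}$ from the right.

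The normalized total of the messages has law $\mathcal N(0,(1-\theta)I_d)$ under both databases. It is independent of the orthogonal component and is unaffected by shuffling. It contributes a factor $(1-\theta^2)^{-d/2}$ to each integral. Cauchy–Schwarz on the orthogonal component gives
$$
4\,\mathrm{TV}^2\le(1-\theta^2)^{d/2}\,\mathbb E\big[Z_G(x,x)-Z_G(x,0)-Z_G(0,x)+Z_G(0,0)\big].\tag{1}
$$

Define $h(z)=1+\theta u-uz$ and $r(z)=(1-u^2)/h(z)-1$. We claim that
$$
Z_G(x,x')=\det(I-T_u)^{-d/2}\exp\Big(-\frac1{2u}\langle v,r(A)v\rangle\Big),\qquad v=(m,-m').\tag{2}
$$

The integral factors over coordinates, so take $d=1$. One user's covariance is $\Sigma=(1+u)I-u\mathbf 1\mathbf 1^\top$, with determinant $(1+u)^{k-1}(1-\theta)$. Put
$$\alpha=\frac u{(1+u)(1-\theta)},\qquad\beta=\frac{1+u}u,\qquad\omega=\frac{1+u}{1-u}.$$
Completing the square gives
$$
(y-m_i\mathbf 1)^\top\Sigma^{-1}(y-m_i\mathbf 1)=\frac{\|y\|^2}{1+u}+\alpha(\mathbf 1^\top y-\beta m_i)^2-\frac{m_i^2}u .
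$$
Let $B$ be the vertex by edge incidence matrix and $v_+=(m,m')$. Then
$$
Z_G=(\det\Sigma)^{-n}\,\omega^{N/2}\,e^{\|v_+\|^2/2u}\ \mathbb E_{y\sim\mathcal N(0,\omega I)}\,e^{-\alpha\|By-\beta v_+\|^2/2}.
$$
The expectation equals $\det(\alpha R)^{-1/2}\exp(-\beta^2v_+^\top R^{-1}v_+/2)$, where
$$R=\alpha^{-1}I+\omega BB^\top=\frac\omega u\,h(-A).$$
Changing signs on the right side of $G$ turns $-A$ into $A$ and $v_+$ into $v$. The prefactors multiply to $[(1-u^2)^{N-2n}\det h(A)]^{-1/2}$, and Lemma 3 gives (2).

**Step 2: statistics of the graph.** Let $\kappa$ be the number of components of $G$. For a small constant $\eta$, let $\kappa'$ count the eigenvalues $\mu$ of the Laplacian $kI-A$ in $(0,\eta)$. With $L=\lceil C_0\log n\rceil$, put
$$
Y=\sum_{0<\mu<\eta}\log\frac1\mu,\qquad X=\sum_{\ell=1}^L\frac{\operatorname{tr}T_{1/(k-1)}^{\,\ell}}{\ell},\qquad \Psi=X+Y+\kappa.
$$
Let $\mathcal B$ be the event $\kappa+\kappa'>1$.

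**Lemma 4 (Random graph estimates).** For each $k\ge3$ there is $\eta\in(0,1/10)$ such that, for fixed $p,C_0>0$ and large $n$:

- (i) $\Pr[\kappa\ge j+1]\le(4e/n)^{(k-2)j}$ for all $j\ge1$;
- (ii) $\Pr[\mathcal B]\le Cn^{2-k}$ and $\mathbb Ee^{pY}\le C$;
- (iii) $\mathbb Ee^{pX}\le(\log n)^{C}$.

The proof is in Appendix A. By Hölder's inequality, $\mathbb Ee^{p\Psi}\le(\log n)^C$ for each fixed $p$. Note also that $\kappa'\le Y$ and $\Psi\ge1$.

**Step 3: the determinant.** By Lemma 3, the eigenvalues of $T_u$ are $\pm u$, each $N-2n$ times, together with the two roots $w_\pm$ of $w^2-uzw+\theta u$ for each eigenvalue $z$ of $A$.

Call $z$ *extreme* if $|z|>k-\eta$. There are $2(\kappa+\kappa')$ extreme eigenvalues. Since $k-\eta>2\sqrt{k-1}$, their roots are real. These roots lie in $[-1,1]$ and form a set symmetric about zero. Every other eigenvalue of $T_u$ has modulus at most $1-c$.

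Let $p_\ell$ be the sum of the $\ell$-th powers of those other eigenvalues. Then
$$-4(\kappa+\kappa')\le p_\ell\le\operatorname{tr}T_{1/(k-1)}^{\,\ell}.$$
Choose $C_0$ so that $\sum_{\ell>L}|p_\ell|\le1$. It follows that
$$
\sum_{\ell\ge1}\frac{p_\ell}\ell\le X+1,\qquad\Big|\sum_{\ell\ge1}p_\ell\Big|\le CL\Psi.\tag{3}
$$

We have
$$\det(I-T_u)^{-1}=e^{\sum_\ell p_\ell/\ell}\prod_{z\text{ extreme}}h(z)^{-1}.$$
Moreover $h(k-\mu)=(1-\theta)(1-u)+u\mu$, and $h(z)\ge1$ for $z<0$. Hence
$$
(1-\theta^2)^{d/2}\det(I-T_u)^{-d/2}\le q^{\kappa-1}e^{C\Psi}.\tag{4}
$$

**Step 4: the dependence on the data.** Let $\tilde r(z)=r(z)\mathbb 1\{z\le k-\eta\}$. On $[-k,k]$ we have $|\tilde r|\le C$. Also $\tilde r\le r$, because $h(z)<3/4\le1-u^2$ when $z>k-\eta$. Thus
$$Q(x,x')=-\frac1{2u}\langle v,\tilde r(A)v\rangle$$
is at least the exponent in (2). Outside $\mathcal B$ the two are equal, since $v$ is orthogonal to constants.

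A direct calculation gives
$$
\frac{w_+}{1-w_+}+\frac{w_-}{1-w_-}+\frac{(k-2)u^2}{1-u^2}=\frac{1-\theta u}{1-u^2}\,r(z).
$$
The eigenvalues $\pm u$ contribute $2n(k-2)u^2/(1-u^2)$ to $\sum_\ell p_\ell$. Summing the identity over non-extreme $z$ and using (3), we obtain
$$|\operatorname{tr}\tilde r(A)|\le CL\Psi.$$

The law of $G$ is invariant under relabeling either side. So in (1) we may assign the records to the two sides by independent uniform permutations. Fix $G$, and write $\mathbb E'$ for the average over these permutations. Since the records are centered,
$$\mathbb E'Q(x,0)=\mathbb E'Q(0,x)=Q_0,\qquad\mathbb E'Q(x,x)=2Q_0,$$
where
$$
Q_0=-\frac{\sum_i\|m_i\|^2}{4u(n-1)}\big(\operatorname{tr}\tilde r(A)-\tilde r(k)-\tilde r(-k)\big).
$$
Here we used that the two diagonal blocks of $\tilde r(A)$ have equal traces. Therefore $|Q_0|\le CL\Psi/\tau^2\le C\Lambda_1\Psi$.

Transposing the records at vertices $i$ and $j$ changes $Q$ by at most
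$$C\tau^{-1}\big(\|(\tilde r(A)v)_i\|+\|(\tilde r(A)v)_j\|\big)+C\tau^{-2}.$$
Since $\|\tilde r(A)v\|^2\le Cn/\tau^2$, Lemma 1 applies with $V=C\Lambda_1^2$. It gives
$$
\begin{aligned}
\mathbb E'\big[e^{Q(x,x)}-e^{Q(x,0)}-e^{Q(0,x)}+1\big]
&\le(e^{Q_0}-1)^2+e^{2Q_0}\big(e^{C\Lambda_1^2}-1\big)\\
&\le\Lambda_1^2e^{C\Psi}.
\end{aligned}
$$
We use this bound outside $\mathcal B$. On $\mathcal B$ we drop the negative terms of (1) and use $\mathbb E'e^{Q(x,x)}\le e^{C\Psi}$.

**Step 5: conclusion.** Combining these bounds with (1), (2) and (4),
$$
4\,\mathrm{TV}^2\le\mathbb E\big[e^{C\Psi}(\Lambda_1^2+q^{\kappa-1}\mathbb 1_{\mathcal B})\big].
$$
Let $s=1+\gamma/k$, so that $q^s\le n^{k-2-\gamma}$. By Lemma 4,
$$
\mathbb E\big[q^{s(\kappa-1)}\mathbb 1_{\mathcal B}\big]\le\Pr[\mathcal B]+\sum_{j\ge1}\big(q^s(4e/n)^{k-2}\big)^j\le Cq^sn^{2-k}.
$$
Hölder's inequality now gives $\mathrm{TV}^2\le(\log n)^C(\Lambda_1^2+n^\gamma\Lambda_2^2)$. Hence $\mathrm{Leak}\le n^\gamma\Lambda$ for large $n$. ∎

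### 3.2 Proof of the lower bound

Compare the zero database with the database $D^*$ that has $\lfloor n/2\rfloor$ copies each of $e_1$ and $-e_1$, and one zero if $n$ is odd.

**Narrow shares.** Consider first coordinates only. The sum of the squared messages is $\frac1k\sum_iS_i^2+\tau^2U$, where $U\sim\chi^2_{n(k-1)}$ is independent of the $S_i$. Except with probability $e^{-cn}$, the quantity $\sum_iS_i^2-n\sigma^2$ is below $n/4$ under zero and above $n/2$ under $D^*$.

The density of $U$ is at least $c/\sqrt n$ within distance $\sqrt n$ of its median $U_0$. Thresholding the statistic at $\tau^2U_0+(n\sigma^2+n/2)/k$ therefore gives
$$
\mathrm{Leak}\ge c\min\{1,\Lambda_1\}-2e^{-cn}.\tag{5}
$$
This settles the case $\tau\le n^{1/4}$.

**Wide shares.** Assume $\tau\ge n^{1/4}$. Fix a smooth, even, nonzero function $\varphi\ge0$ supported on $1\le\|\xi\|\le2$. Define
$$
\psi(s)=\int\varphi(\xi)\cos(\xi\cdot s/\sigma)\,d\xi,\qquad F=\sum_{I}\psi\Big(\sum_{y\in I}y\Big),
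$$
where $I$ runs over all sets of $k$ messages. The statistic $F$ is a function of the shuffled output. Write $F=\sum_i\psi(S_i)+F_1$, where $F_1$ collects the sets involving at least two users.

Changing a record from $0$ to $\pm e_1$ lowers $\mathbb E\psi(S_i)$ by
$$\int\varphi(\xi)e^{-\|\xi\|^2/2}\big(1-\cos(\xi_1/\sigma)\big)\,d\xi.$$
This is positive and continuous in $\sigma$, and has a positive limit as $\sigma\to0$ by the Riemann–Lebesgue lemma. So it is at least $c$ for all $\sigma\le1$.

Now take a set $I$ in $F_1$ and a user who meets it. Her contribution to the sum is an isotropic Gaussian with variance at least $\tau^2/2$. Conditionally on the other users, the term $\psi_I$ thus satisfies
$$
|\mathbb E\psi_I|\le Ce^{-\tau^2/4\sigma^2}\le Ce^{-\sqrt n/4},\qquad\mathbb E|\psi_I|\le C/q.\tag{6}
$$
In particular, the means of $F$ under the two databases differ by at least $cn$.

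For a fixed integer $p$, expand $\mathbb EF_1^{2p}$ over tuples $(I_1,\dots,I_{2p})$. By (6), tuples in which some user meets exactly one set contribute $o(1)$ in total. Every other tuple involves $t\le pk$ users, and there are $O(n^t)$ such tuples for each $t$.

Scan such a tuple, keeping a set whenever it meets a user absent from the sets already kept. At least $t/k$ sets are kept. Bound the other factors by a constant, and apply the second bound of (6) to the kept sets in reverse order. The tuple contributes at most $Cq^{-t/k}$. Hence $\mathbb EF_1^{2p}\le C(1+n^k/q)^p$ under both databases.

Hölder's inequality now gives
$$
cn\le C\big(n+\sqrt{n^k/q}\big)\,\mathrm{Leak}^{1-1/2p}.
$$
For large $p$, this implies $\mathrm{Leak}\ge c\min\{1,\Lambda_2\}^{1+\gamma}$. Combining it with (5) and $\Lambda\ge n^{1-k/2}$ completes the proof of Theorem 1. ∎

### 3.3 Consequences for privacy

**Corollary 1 (Simulation).** There is a randomized map $\mathrm{Sim}$ such that $\mathrm{TV}(\mathcal M(D),\mathrm{Sim}(\mathcal C(D)))\le\mathrm{Leak}$ for every $D$. No such map has worst-case error below $\mathrm{Leak}/2$. Moreover, for all $\epsilon\ge0$,
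$$
\delta_{\mathcal C}(\epsilon)\le\delta_{\mathcal M}(\epsilon)\le\delta_{\mathcal C}(\epsilon)+(1+e^\epsilon)\,\mathrm{Leak}.
$$

*Proof.* Given $s$, sample $\mathcal M(0)$ and translate all messages equally so that their total is $s$. The total is independent of the centered messages. So $\mathrm{Sim}(\mathcal C(D))$ has the law of $\mathcal M(\bar x,\dots,\bar x)$, where $\bar x$ is the mean record. This proves the first claim.

The second claim is the triangle inequality. The last follows from the first by post-processing, and from the fact that $\mathcal C$ is a function of $\mathcal M$. ∎

The simulation can be applied round by round. Thus $R$ adaptive rounds are within $R\cdot\mathrm{Leak}$ in total variation of a post-processing of $R$ central Gaussian mechanisms.

**Corollary 2 (Threshold at central accuracy).** Fix $d$ and $k\ge2$, and let $\sigma^2=\Theta(1/n)$. If $k\le2+3d/4$, then $\mathrm{Leak}\ge c$ for all $\tau$ and large $n$. If $k>2+3d/4$, then
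$$
\inf_\tau\mathrm{Leak}=n^{-E+o(1)},\qquad E=\frac{4k-8-3d}{2d+8}.
$$
This rate is attained at $\tau=n^{(k-1-d/2)/(d+4)}$.

*Proof.* If $\tau\le n^{1/4}$, then $\Lambda=1$. Otherwise $q\ge cn^{3d/4}$, so $\Lambda\ge c$ when $k\le2+3d/4$. For larger $k$, note that $\Lambda_1$ decreases and $\Lambda_2$ increases in $\tau$. The stated $\tau$ balances them. ∎

## 4 Further lower bounds

### 4.1 Two Gaussian messages

Let $d=1$, and allow any additive Gaussian splitting into two messages:
$$y_1=ax+\xi_1,\qquad y_2=(1-a)x+\xi_2.$$
Here $a\in\mathbb R$, and $(\xi_1,\xi_2)$ is a centered, possibly degenerate Gaussian vector with $\operatorname{Var}(\xi_1+\xi_2)=\sigma^2$. The mechanism of [12] is the case $a=1$, $\xi_2=0$.

**Theorem 2 (Two messages).** Suppose the shuffle of these messages is $(\epsilon,\delta)$-DP with $0<\delta\le1/100$. Put $\ell=\epsilon+\log(1/\delta)$. Then, for a universal constant $c_0>0$,
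$$
n\sigma^2\ge c_0\min\Big\{\frac n{(\ell+\log n)^3},\ \frac1{\delta\ell^2}\Big\}.
$$

For fixed $\epsilon>0$, the central Gaussian mechanism needs variance $O(\log(1/\delta))$. So two messages cannot reproduce its privacy curve.

*Proof.* Suppose the bound fails for a small $c_0$. Let $s=\xi_1+\xi_2$, $w=(\xi_1-\xi_2)/2$ and $p=16\delta$. Choose $t_0\ge0$ with
$$\Pr[|w|>t_0]\le p\le\Pr[|w|\ge t_0],$$
and put $t=t_0+1/8$. Let $F$ be the sum of $\operatorname{sign}(y)(|y|-t)_+$ over all messages.

Consider a user's interval from $-y_2$ to $y_1$. It has signed length $x+s$ and midpoint $w+(a-\frac12)x$. Her contribution to $F$ is the signed length of the part lying outside $[-t,t]$.

*The zero database.* Every user has $|s|\le1/4$, except with total probability at most $e^{-\ell}$. Let $Z$ be one user's contribution multiplied by $\mathbb 1\{|s|\le1/4\}$. Then $Z$ is symmetric and $|Z|\le|s|\mathbb 1\{|w|>t_0\}$.

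Put $b=16\ell$ and $r=\log(1/p)$, so that $b\sigma\sqrt r\le1$. Hölder's inequality with exponent $r$ gives
$$
\mathbb Ee^{bZ}\le1+b^2\,\mathbb E\big[Z^2e^{b|Z|}\big]\le1+Cb^2\sigma^2pr\le1+\ell/n .
$$
By Markov's inequality, $\Pr[F\ge1/4]\le2e^{-\ell}$.

*The database $(1,0,\dots,0)$.* Shifting a centered Gaussian cannot lower its two-sided tail. So the first user's midpoint has modulus at least $t_0$ with probability at least $p$. If also $|s|\le1/4$, she contributes at least $1/4$. The total of the other users is independent and symmetric. Hence
$$\Pr[F\ge1/4]\ge(p-\delta)/2>3\delta=e^\epsilon\cdot2e^{-\ell}+\delta,$$
which contradicts $(\epsilon,\delta)$-DP. ∎

### 4.2 Rényi accounting

**Theorem 3 (RDP of shuffled shares).** Fix $k\ge2$, and let $\sigma\le1\le\tau$ and $n\ge2$. For every $\lambda>1$, the mechanism of Definition 1 satisfies
$$
\epsilon(\lambda)\ge\frac1{8\sigma^2}-\frac{C\lambda}{\lambda-1}\log n .
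$$

*Proof.* Consider first coordinates. Put $\rho=C_1\tau\sqrt{\log n}$ for a large constant $C_1$, and $M=10k\rho$. Let $E$ be the event that:

- exactly $k$ messages lie outside $[-\rho,\rho]$;
- $k-1$ of these lie in $[M-\rho,M+\rho]$;
- the sum of all $k$ lies in $[1/2,3/2]$.

Under $(e_1,0,\dots,0)$, the messages of users $2,\dots,n$ all lie in $[-\rho,\rho]$ with probability at least $1/2$. The first user produces the required pattern with probability at least $n^{-C}$. So $P(E)\ge n^{-C}$.

On $E$, either one user owns all $k$ outliers, or some user owns a positive outlier but not the negative one. In both cases some $S_i\ge1/2$. Under the zero database, therefore, $Q(E)\le ne^{-1/(8\sigma^2)}$. Data processing gives $e^{(\lambda-1)\epsilon(\lambda)}\ge P(E)^\lambda Q(E)^{1-\lambda}$, which proves the bound. ∎

When $\sigma^2=\Theta(1/n)$ and the leakage vanishes, the RDP is thus $\Omega(n)$. The central mechanism being simulated has RDP $O(\lambda)$.

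## 5 Numerical values

The table evaluates the exponent $E$ of Corollary 2. These are asymptotic rates, not experiments. A dash means that the leakage stays bounded away from zero for every choice of $\tau$.

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|
| $d=1$ | – | 1/10 | 1/2 | 9/10 | 13/10 |
| $d=2$ | – | – | 1/6 | 1/2 | 5/6 |
| $d=3$ | – | – | – | 3/14 | 1/2 |
| $d=4$ | – | – | – | – | 1/4 |

For fixed $\epsilon$, the additive term in $\delta$ is $o(1/n)$ once $k>4+5d/4$.

## 6 Conclusion

At central accuracy and in fixed dimension, exactly $\lfloor3d/4\rfloor+3$ exchangeable Gaussian shares are needed for a shuffler to reveal asymptotically nothing but the noisy sum. For scalars, three is also the minimum for matching the central privacy curve among all additive Gaussian splittings.

Two questions remain. For $d\ge2$, our threshold concerns simulation, and DP alone might need fewer shares. Our constants also depend on $k$ and $d$, so use in high-dimensional learning would require bounds that are explicit in both.

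# Supplementary Material

## A Additional Proofs

### A.1 Proof of Lemma 4(i)

If $\kappa\ge j+1$, the vertices split into $j+1$ nonempty parts with no edges between them. Part $i$ has the same number $n_i$ of vertices on each side. A union bound over the positive sizes gives
$$
\Pr[\kappa\ge j+1]\le\sum\binom n{n_0,\dots,n_j}^2\binom{kn}{kn_0,\dots,kn_j}^{-1}\le\Bigg(\sum\binom n{n_0,\dots,n_j}^{-1}\Bigg)^{k-2}.
$$
The second step uses $\binom{kn}{kn_0,\dots,kn_j}\ge\binom n{n_0,\dots,n_j}^k$.

Since $\sum_{i=1}^mi!\,(m+1-i)!\le4\,m!$, induction on $j$ gives $\sum\prod_in_i!\le4^j(n-j)!$. Finally, $n!/(n-j)!\ge(n/e)^j$. ∎

### A.2 Proof of Lemma 4(ii)

Fix a small constant $\phi\le1/4k$ and put $\eta=\phi^2/8k$. Call a nonempty vertex set $S$ *sparse* if $|S|\le n$ and it has at most $\phi|S|$ boundary edges. Let $s$ be the largest size of a sparse set, or zero if there is none.

**Sparse sets are rare.** Let $1/\phi\le t\le n$. Consider a sparse set of size $t$ with $t_1$ left vertices, $t_2$ right vertices and $m$ internal edges. Then $t_1,t_2\le(1+\phi)t/2$ and $(1-\phi)t/2\le m/k\le t/2$. The expected number of such sets is at most
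$$
\binom n{t_1}\binom n{t_2}\binom{kt_1}m\binom{kt_2}m\Big/\binom{kn}m .
$$

Put $E_0=n\,\mathsf h(t/2n)\ge\frac t2\log\frac{2n}t$, where $\mathsf h$ is the binary entropy in nats. By concavity of $\mathsf h$, the first two factors are each at most $e^{(1+\phi)E_0}$, and the denominator is at least $e^{(1-\phi)kE_0}/\sqrt{8kt}$. The other two factors, the square root and the number of choices of $(t_1,m)$ together contribute $e^{o(t)}$ as $\phi\to0$. Since $k\ge3$, a small enough $\phi$ gives
$$
\Pr[s=t]\le e^{-E_0/2}\le(t/2n)^{t/4}\qquad(1/\phi\le t\le n).\tag{7}
$$

If $s=0$, Lemma 2 excludes $\mathcal B$. If $0<s<1/\phi$, then $G$ is disconnected. So (i) and (7) give $\Pr[\mathcal B]\le Cn^{2-k}$.

**An expanding core.** Suppose $0<s\le n/4$. Let $S$ be a sparse set of size $s$, and call $G-S$ the core. Split the core into nonempty sets $U,U'$ with $|U|\le|U'|$.

If $|U|+s\le n$, then $U\cup S$ is not sparse, so more than $\phi|U|$ edges join $U$ to $U'$. Otherwise $3s<|U'|<n$, so $U'$ is not sparse. Then at least $\phi(|U'|-s)\ge\phi|U|/2$ edges join them. By Lemma 2, the core has spectral gap at least $\eta$.

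If $s>n/4$, take $S$ to be all vertices and the core to be empty. In both cases $\kappa'\le|S|\le8s$, because deleting edges cannot raise Laplacian eigenvalues.

**Small eigenvalues.** Let $1\le j\le\kappa'$ and $b=|S|/j$. Contract the core to a point and take a spanning forest. Root each tree at the core if it contains the core, and arbitrarily otherwise. Repeatedly cut the edge above a lowest non-root vertex whose subtree has more than $b$ vertices. This makes fewer than $j$ cuts.

Undo the contraction. The core and the remaining forest edges form a spanning subgraph with at most $\kappa+j-1$ components. Each component is either a tree of at most $kb+1$ vertices, or the core with one such tree rooted at each vertex.

For a function with Dirichlet energy $\mathcal E$ on a component, the squared differences between vertices and their roots sum to at most $(kb+1)^2\mathcal E$. On the core, the squared deviations from the mean sum to at most $\mathcal E/\eta$. So every component has gap at least $c/b^2$. The $(\kappa+j)$-th Laplacian eigenvalue of $G$ is therefore at least $c(j/|S|)^2$. Summing over $j$,
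$$
Y\le2\kappa'\log(C|S|/\kappa')\le Cs.\tag{8}
$$

**Exponential moments.** By (7) and (8), the event $s\le c_1n$ contributes $O(1)$ to $\mathbb Ee^{pY}$ when $c_1=c_1(p)$ is small. Its complement has probability at most $e^{-c_2n}$, so the part where $Y\le c_2n/p$ contributes at most one.

In the remaining case, (8) forces $\kappa'\ge c_3n$. Then $\operatorname{tr}A^{2r}\ge c_3n(k-\eta)^{2r}$ for every $r$. A vertex whose radius-$r$ ball is a tree contributes at most $(2\sqrt{k-1})^{2r}$ to this trace. Any other vertex contributes at most $k^{2r}$. Taking $r$ to be a large constant shows that $G$ has $\Omega(n)$ disjoint cycles of bounded length, with double edges counted as cycles.

Any $m$ specified pairs of half-edges are matched with probability at most $(e/N)^m$. So the probability of $j$ such cycles is at most $C^j/j!$. The remaining case thus has probability $e^{-\Omega(n\log n)}$, while $Y\le Cn$ always. ∎

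### A.3 Proof of Lemma 4(iii)

In this proof, put $u=(1-\frac1{2L})/(k-1)$ and $T=T_u$. For an edge set $F$, let $T_F$ be the principal submatrix on its half-edges, and define
$$
\Phi(F)=-\log\det(I-T_F)=\sum_{\ell\ge1}\frac{\operatorname{tr}T_F^{\,\ell}}\ell .
$$
This is a sum of nonnegative weights over the closed non-backtracking walks in $F$.

Reveal the edges in uniformly random order, and let $F$ consist of the first $N-\lfloor N/2L\rfloor$. A walk of length at most $L$ lies in $F$ with probability at least $1/2$. Also $(1-\frac1{2L})^L\ge\frac12$. Hence $X\le4\,\mathbb E[\Phi(F)\mid G]$. By Jensen's inequality, it suffices to bound every fixed exponential moment of $\Phi(F)$ by a power of $\log n$.

**Adding one edge.** Consider a walk that enters a vertex through an unmatched half-edge. It selects each other half-edge at that vertex with probability $u$, and is otherwise killed. If the selected half-edge is matched, it crosses that edge and continues. Otherwise it exits.

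Let $\Pi$ be the matrix of exit probabilities, indexed by unmatched half-edges. It is symmetric by path reversal, and its row sums are below one. Initially $\operatorname{tr}\Pi=0$. If $M$ and $U$ are the matched and unmatched half-edges, summing over walks gives
$$
\Pi=uW_{UU}+u^2W_{UM}\big(J_{MM}-uW_{MM}\big)^{-1}W_{MU}.
$$

Step $t$ joins a left half-edge $a$ to a uniformly chosen unmatched right half-edge $b$. Write
$$\alpha=\Pi_{aa},\qquad\beta=\Pi_{bb},\qquad\rho=1-\Pi_{ab}.$$
By the Schur complement formula, the determinant is multiplied by $\Delta_t=\rho^2-\alpha\beta$. Thus $\Phi(F)=-\sum_t\log\Delta_t$. The same formula shows that the new matrix $\Pi'$ satisfies
$$
\operatorname{tr}\Pi'-\operatorname{tr}\Pi=-\alpha-\beta+\frac{\beta\sum_g\Pi_{ga}^2+\alpha\sum_g\Pi_{gb}^2}{\Delta_t}+2\chi_b,
\qquad
\chi_b=\frac\rho{\Delta_t}\sum_g\Pi_{ga}\Pi_{gb},
$$
where $g$ runs over the other unmatched half-edges.

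**A potential argument.** The row sums give $\sum_g\Pi_{ga}\le\rho-\alpha$ and $\sum_g\Pi_{gb}\le\rho-\beta$. Also
$$\Delta_t=\rho(\rho-\alpha)+\alpha(\rho-\beta)\le2\rho-\alpha-\beta.$$
Therefore
$$
\operatorname{tr}\Pi'-\operatorname{tr}\Pi\le-\frac{2\alpha\beta(2\rho-\alpha-\beta)}{\Delta_t}+2\chi_b\le-2\alpha\beta+2\chi_b .
$$
Since $1-\Delta_t\le2\Pi_{ab}+\alpha\beta$ and the trace stays nonnegative, telescoping yields
$$
\sum_t(1-\Delta_t)\le\sum_tV_t,\qquad V_t=2\Pi_{ab}+2\chi_b .\tag{9}
$$

Fix the past and the half-edge $a$. From $\Delta_t\ge\rho(\rho-\alpha)$ we get
$$\chi_b\le\frac{\sum_g\Pi_{ga}\Pi_{gb}}{\rho-\alpha}\le1.$$
Over all choices of $b$, the numerators sum to at most $1-\alpha$. For all but at most one choice, $\rho-\alpha\ge(1-\alpha)/2$. Hence $\sum_b\chi_b\le3$.

So $0\le V_t\le4$, and the conditional mean of $V_t$ is at most $8/m$ when $m$ choices of $b$ remain. It follows that
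$$
\mathbb Ee^{p\sum_tV_t}\le\prod_{N/2L<m\le N}\Big(1+\frac Cm\Big)\le(4L)^{C}.\tag{10}
$$

**Small values of $\Delta_t$.** If $\Delta_t\ge1/2$, then $-\log\Delta_t\le2(1-\Delta_t)$. Let $\mathcal H$ be the set of edges with $\Delta_t<1/2$, so that $|\mathcal H|\le2\sum_t(1-\Delta_t)$.

The quantity $-\log\Delta_t$ is the weight of the walks whose last revealed edge is edge $t$. The edges of $\mathcal H$ therefore contribute at most $\Phi(G)-\Phi(G\setminus\mathcal H)$. By Jacobi's identity, this is the logarithm of a principal minor of $(I-T)^{-1}$ of size $2|\mathcal H|$. That minor is at most the product of the $2|\mathcal H|$ largest singular values of $(I-T)^{-1}$, which are also those of $(J-uW)^{-1}$.

In Lemma 3 we have $\|K\|\le2$ and $\|\Gamma\|^2=k$. Each Laplacian eigenvalue $\mu$ gives an eigenvalue of $H$ that is at least $\frac1{4L}+u\mu$. By Weyl's inequality, the singular values are thus bounded by:

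- $CL$ for each of the $\kappa$ zero eigenvalues;
- $C/\mu$ for each eigenvalue $\mu\in(0,\eta)$;
- $C$ for all the rest.

Consequently,
$$
\Phi(F)\le C\sum_t(1-\Delta_t)+CY+\kappa\log(CL).
$$
Every fixed exponential moment of each term is at most a power of $\log n$, by (9) and (10), by (ii), and by (i), respectively. Hölder's inequality completes the proof. ∎
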